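# Controlling a Continuum of Agents with Hidden Types: The Limits of Finitely Many Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who observes agents' types can steer a population along any implementable trajectory of an $n$-state Markov decision process, at minimum cost, using lotteries over at most $n+1$ contracts. We determine what remains of this guarantee when the lotteries cannot depend on type. Payments are bounded, agents are repooled at every date, no menus are offered, and the target prescribes only total state masses. The principal selects among best or nearly best responses.

Fix $n\ge3$ and a bound $T\ge2$ on the horizon. With $m$ types and a bounded number of actions, preserving the trajectory and its cost while leaving agents regret at most $\varepsilon$ requires, in the worst case,
$$\Theta\big(\min\{m,\ \varepsilon^{-2(n-1)/(n+2)}\}\big)$$
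contracts per state and date. For arbitrary compact action sets, the same formula holds if regret is averaged over the population. If instead every type must have regret at most $\varepsilon$, the worst case over $m$ rises to $\Theta(\varepsilon^{-(n-1)/2})$. Finally, with infinitely many types, exact implementation can require infinite support even when agents differ only in their discount factors.

## 1 Introduction

A designer who pays agents for observed transitions can shape how a large population moves through a Markov decision process (MDP). Doing so generally requires giving different offers to agents in the same state. Anonymous (2027) recently showed that little randomization is needed: with $n$ states, a lottery over $n+1$ offers for each type, state and date attains the minimum cost of any implementable trajectory. The size of each lottery is independent of the number of types and of the action sets. That result lets the principal observe types and run a separate lottery for each.

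Consider a platform that knows the distribution of its workers' skills and patience but cannot tell who is who. All workers with the same task status then face the same bonus lottery, and the platform can monitor only the total number of tasks in each status. How many different bonuses must the lottery contain?

We answer this question in the model of Anonymous (2027) with two changes: offers are type-blind, and the target is summed over types. The two models coincide when there is one type. With one decision date, hiding types is harmless, since $n+2$ offers suffice for any population.

A second date changes the answer. Each type evaluates tomorrow's lottery by the expectation of its own convex function of the offer, and that expectation determines today's action. A smaller lottery must reproduce all of these expectations at once.

We show that this is the only obstruction, up to constant factors. Accurate quadrature rules for convex functions give small contracts. Conversely, a two-date instance can force a contract to be such a rule. We then prove matching upper and lower bounds for the quadrature problems that arise.

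### 1.1 Our contributions

Put $\alpha:=2(n-1)/(n+2)$. The bounds below concern fixed $n\ge3$ and horizons bounded by a fixed $T\ge2$.

**A tight tradeoff between types, incentives and support.** With $m$ types and a bounded number of actions, the worst-case number of offers needed for regret $\varepsilon$ is $\Theta(\min\{m,\varepsilon^{-\alpha}\})$, uniformly in $m$ and $\varepsilon$ (Theorem 3.1). The same holds for mean regret with arbitrary compact action sets. The upper bound preserves the trajectory and the expected payment exactly. The lower bound uses two dates and two actions, allows any expected payment, and allows the target to be missed by $\varepsilon$.

**A second exponent for unrestricted action sets.** If action sets are arbitrary and every type must have regret at most $\varepsilon$, the worst case over $m$ is $\Theta(\varepsilon^{-(n-1)/2})$ (Theorem 3.2). The richness of the action sets, which plays no role in the bound for observable types, therefore changes the exponent.

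**Failure of finite support.** In one fixed six-state MDP with three dates, $m$ hidden discount factors force at least $m/2-1$ offers, and infinitely many force infinite support. With countably many general types, any distribution of payment differences on $[0,1]^{n-1}$ can be made the only feasible one (Proposition 3.3).

### 1.2 Related work

**Dynamic contracts and hidden types.** Our model and the idea of preserving continuation values while thinning a lottery come from Anonymous (2027). That paper also gives tight bounds on the support summed across states. Bollini et al. (2024) study history-dependent contracts in MDPs. Static contracts with hidden types are studied by Guruganesh et al. (2021) and Castiglioni et al. (2021; 2023), and anonymous contracts for teams by Brustle et al. (2026). Dütting et al. (2020) use approximate incentive compatibility to obtain efficient algorithms. We know of no earlier bounds on the lottery size needed to control a population of hidden types over time.

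**Approximation of zonoids.** With two actions, an agent's value is an affine function plus a multiple of a hinge $(u\cdot x-\tau)_+$. The hinge integrals of a measure describe its lift zonoid (Koshevoy & Mosler, 1998), and $\alpha$ is the known exponent for approximating zonoids in $\mathbb R^n$ by sums of segments. Bourgain et al. (1989) proved the lower bound for that problem. After work of Bourgain & Lindenstrauss (1988), Matoušek (1996) matched it for $n\ge5$ and Siegel (2023) for $n=3,4$. Reis & Rothvoss (2026) treat growing dimension.

These results do not suffice here. The upper bounds cover two actions, whereas Lemma B.1 covers maxima of any fixed number of affine functions, with exact side constraints and no logarithmic loss. The lower bound uses a continuum of test directions, whereas Lemma C.2 defeats all $N$-point measures with $O(N)$ fixed tests, and does so in mean absolute error. This gives the correct dependence on $m$.

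**Integration of convex functions.** Katscher et al. (1996) obtained the rate $N^{-2/d}$ for Lebesgue measure on a $d$-dimensional cube. Abdallah & Mérigot (2014) bound the error of random sampling for support functions and arbitrary measures on the sphere, at a slower rate. Offer distributions can be arbitrary, and Lemma B.1 attains $N^{-2/d}$ for every measure and all convex Lipschitz functions. To our knowledge, this and the two extensions above are new. Borrowed techniques are credited where they are used.

## 2 Model

This section recalls the controlled population of Anonymous (2027), removes the principal's access to types, and defines the quantity we bound.

**Notation.** Let $[j]=\{1,\dots,j\}$, and let $\Delta(X)$ be the Borel probability measures on $X$. The Euclidean norm is $|\cdot|$ or $\|\cdot\|_2$, and $0^{-\alpha}=\infty$. Positive constants $c,C$ may change between occurrences. They depend only on $n$, $T$ and, when it is finite, the action bound $r$. The symbol $\asymp$ means equality up to such constants.

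### 2.1 Population and dynamics

The state space is $[n]$, and decisions are made at dates $1,\dots,T$. An atomless population has types $k\in[m]$, with positive masses $\mu_k$ summing to one and known initial state distributions. Only Proposition 3.3 and the lemma behind it allow countably many types.

Type $k$ has a discount factor $\lambda_k\in(0,1]$. In state $s$ it has a nonempty compact action set $A_{k,s}$, a continuous payoff $b_{k,s}(a)$, and a continuous transition vector $P_{k,s}(a)\in\Delta([n])$. These primitives do not depend on the date.

### 2.2 Type-blind contracts

An offer is a vector $f\in F:=[0,1]^n$ that pays $f(s')$ if the next state is $s'$. Utility is thus measured in units of the payment cap. A *contract* $\Phi$ consists of distributions $\Phi_s(t)\in\Delta(F)$, fixed in advance. An agent in state $s$ at date $t$ receives a fresh draw from $\Phi_s(t)$, regardless of her type and history, and then acts privately.

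Put $d:=n-1$ and $Q:=[-1,1]^d$. The *payment differences* of an offer are
$$x(f):=\big(f(1)-f(n),\dots,f(d)-f(n)\big)\in Q .$$
In this notation, $1/\alpha=(d+3)/(2d)$.

### 2.3 Agent utility and regret

Optimal payoffs after and before seeing the offer are given by $\Psi_{k,s}(T+1)=0$ and
$$V_{k,s}(t,f)=\max_{a\in A_{k,s}}\big\{b_{k,s}(a)+P_{k,s}(a)\cdot(f+\lambda_k\Psi_k(t+1))\big\},\qquad \Psi_{k,s}(t)=\int V_{k,s}(t,f)\,d\Phi_s(t).\tag{2.1}$$
No history-dependent strategy earns more (Anonymous, 2027, Lemma 2.1).

A *response rule* $\Lambda$ consists of Borel kernels $\Lambda_{k,s}(t,\cdot\mid f)\in\Delta(A_{k,s})$. An *outcome* is a pair $(\Phi,\Lambda)$. Let $U_{k,s}(t,f)$ be the expected discounted payoff from following $\Lambda$ from date $t$ onward. The *regret* of type $k$ is
$$R_k:=\sup_{s,t,f}\big(V_{k,s}(t,f)-U_{k,s}(t,f)\big).$$
The maximum regret is $R^{\max}:=\sup_kR_k$, and the mean regret is $R^{\rm mean}:=\sum_k\mu_kR_k$. The principal chooses $\Lambda$ subject to a regret bound. At regret zero, this is principal-favorable tie-breaking.

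### 2.4 Population trajectories and the number of contracts

An outcome determines the total mass in each state at each date, called its *trajectory*, and a total expected payment $W$. It *implements* a target if it has that trajectory and zero regret.

Consider all instances with $n$ states, at most $T$ dates, at most $m$ types, and at most $r$ actions per type and state. The value $r=\infty$ allows arbitrary compact action sets.

**Definition 2.1.** *$N_r^{\max}(m,\varepsilon)$ is the least $N$ such that every zero-regret outcome of every such instance can be replaced by an outcome with the same trajectory, the same $W$, regret $R^{\max}\le\varepsilon$, and $|\operatorname{supp}\Phi_s(t)|\le N$ for all $s,t$. The number $N^{\rm mean}_r(m,\varepsilon)$ is defined in the same way using $R^{\rm mean}$.*

In particular, upper bounds on these numbers apply to minimum-cost implementations.

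## 3 Population trajectories and the size of type-blind contracts

Our first result determines the support size jointly in the number of types and the incentive tolerance.

**Theorem 3.1.** *Fix $n\ge3$, $T\ge2$ and a finite $r\ge2$. For all $m\ge1$ and $\varepsilon\in[0,1]$,*
$$N_r^{\max}(m,\varepsilon)\asymp N_r^{\rm mean}(m,\varepsilon)\asymp N_\infty^{\rm mean}(m,\varepsilon)\asymp\min\big\{m,\ \varepsilon^{-2(n-1)/(n+2)}\big\}.$$
*The lower bound is witnessed by an implementable target in an undiscounted instance with two dates and at most two actions per type and state. It applies to every outcome with mean regret at most $\varepsilon$ whose masses are within $\varepsilon$ of that target, whatever its expected payment.*

Appendices A and B establish the upper bound, and Appendix C the lower bound.

**Implications of Theorem 3.1.** At $\varepsilon=0$, the lottery size $n+1$ for observable types becomes $\Theta(m)$, although the target imposes only $O(nT)$ equations. Any positive tolerance restores a bound independent of $m$, but that bound is necessarily polynomial in $1/\varepsilon$. With three states it is $\Theta(\varepsilon^{-4/5})$. Raising the budget or relaxing the target by $\varepsilon$ does not improve the exponent.

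The theorem leaves one combination open: maximum regret with unrestricted action sets. Here the answer is different.

**Theorem 3.2.** *Fix $n\ge3$ and $T\ge2$. For all $\varepsilon\in(0,1]$,*
$$\sup_{m\ge1}N^{\max}_\infty(m,\varepsilon)\asymp\varepsilon^{-(n-1)/2}.$$
*Moreover, $N^{\max}_\infty(m,\varepsilon)\le C(\log 2m)^{\alpha/2}\varepsilon^{-\alpha}$ for every $m\ge1$.*

Appendices B and C contain the proof.

**Implications of Theorem 3.2.** The exponent $\alpha$ is always below two, while $(n-1)/2$ grows with the state space. The second bound shows that attaining the larger rate requires $\log 2m\ge c\,\varepsilon^{-(n-2)/2}$. When $m$ is polynomial in $1/\varepsilon$, the formula of Theorem 3.1 remains valid up to a logarithmic factor.

The last result shows that finite support fails under a very limited form of heterogeneity. It also shows that richer heterogeneity can dictate the whole distribution of payment differences.

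**Proposition 3.3.**

*(i) There is a deterministic six-state MDP, with three dates and at most two actions per state, having the following property. For any $m$ types that share its payoffs and have distinct discount factors in $[1/2,1]$, there are a common initial distribution and an implementable target whose every implementation uses at least $m/2-1$ offers in one state at date 2. For countably infinitely many such types, every implementation has infinite support.*

*(ii) For every $n\ge3$ and $\rho\in\Delta([0,1]^{n-1})$, there are a two-date instance, with countably many types and at most two actions per type and state, and an implementable target, such that $x(f)$ has law $\rho$ under $\Phi_1(2)$ in every implementation.*

Appendix D contains the proof. Part (i) can be read independently of the other appendices.

**Implications of Proposition 3.3.** In part (i), the same two offers would serve all discount factors in the critical state if their probabilities could depend on type. The growth in support is therefore caused by type-blindness. Part (ii) shows that feasibility alone can require an atomless or a singular lottery.

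## 4 Conclusion

Lottery sizes independent of the population rely on observing types. For type-blind contracts with fixed $n\ge3$ and a bounded horizon, exact implementation needs order $m$ offers in the worst case. Approximate implementation is governed by two exponents. The larger appears only when action sets are unrestricted and every type's regret must be small.

Our upper bounds are existence statements for aggregate targets, and we have not tracked the dependence of constants on $n$, $T$ or $r$. We have not treated $n=2$. Menus and history-dependent offers would let the principal learn about types. They lie outside the contract class studied here, and their effect on these bounds remains open.

## AI use statement

This paper was written by an AI system. Its proofs have not been machine-checked or refereed.

## A From integration errors to regret

This appendix identifies the integrals that a replacement lottery has to preserve.

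**Lemma A.1.** *(i) Suppose $(\Phi,\Lambda)$ has zero regret and optimal payoffs $V$. For any contract $\Phi'$, the outcome $(\Phi',\Lambda)$ satisfies*
$$R_k\le2\sum_{t=2}^Te_k(t),\qquad e_k(t):=\sum_s\Big|\int V_{k,s}(t,f)\,d\big(\Phi'_s(t)-\Phi_s(t)\big)\Big|.$$

*(ii) Fix a response rule and all offer distributions but one. There are $nT+1$ bounded Borel functions on $F$ whose integrals against the remaining distribution determine the trajectory and $W$.*

*Proof.* (i) Let $V'$ be the optimal payoff under $\Phi'$, and let $U'$ be the payoff of $\Lambda$ under $\Phi'$. We claim that at date $t$ both are uniformly within $\sum_{\tau>t}e_k(\tau)$ of $V$. At date $T$ they equal $V$.

Suppose the claim holds at $t+1$. Then the averages of $V'$ and $U'$ under $\Phi'_s(t+1)$ are within $\sum_{\tau>t}e_k(\tau)$ of $\Psi_{k,s}(t+1)$. Substituting either family of averages changes the expression in braces in (2.1) by at most this amount. Zero regret means that $V$ is both the maximum and the $\Lambda$-average of the original expression. This proves the claim at date $t$, and (i) follows.

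(ii) An agent draws from $\Phi_s(t)$ at most once. The law of her path is therefore the $\Phi_s(t)$-mixture of the laws obtained by replacing this distribution with a point mass at $f$. Take the resulting $nT$ masses and the expected payment as functions of $f$. ∎

We also use the following form of Carathéodory's theorem.

**Richter–Tchakaloff theorem** (see Bayer & Teichmann, 2006). *Given a probability measure and $L$ bounded measurable functions, some probability measure with at most $L+1$ atoms has the same $L$ integrals.*

Start from a zero-regret outcome, keep $\Lambda$, and replace the offer distributions one at a time. In each replacement, preserve the integrals of the $m$ original functions $V_{k,s}(t,\cdot)$ and of the functions in (ii) for the current contract. Lemma A.1 gives
$$N^{\max}_\infty(m,0)\le m+nT+2.\tag{A.1}$$
At date 1 the $m$ value integrals are unnecessary, so $n+2$ offers suffice when $T=1$.

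## B Support reduction and the upper bounds

Let $\mathcal G$ be the class of functions $g(x)=\max_{(\theta,p)\in S}(\theta+p\cdot x)$ on $Q$, where $S$ is compact and $|p|\le1$ on $S$. Let $\mathcal G_r$ be the subclass with $|S|\le r$. Since transition vectors sum to one, (2.1) gives
$$V_{k,s}(t,f)=f(n)+g_{k,s,t}(x(f)),\qquad g_{k,s,t}\in\mathcal G,\tag{B.1}$$
and $g_{k,s,t}\in\mathcal G_r$ when $|A_{k,s}|\le r$.

**Lemma B.1.** *Let $d\ge2$ and $\Phi\in\Delta(F)$, and let $\gamma_1,\dots,\gamma_L$ be bounded Borel functions on $F$. Suppose $N\ge C_0(L+1)$, where $C_0=C_0(d)$ is sufficiently large. Each of the following can be achieved by some $\Phi'\in\Delta(F)$ that has at most $N$ atoms and the same integrals of all $\gamma_l$ as $\Phi$. Write $\operatorname{err}(g):=|\int g(x(f))\,d(\Phi'-\Phi)|$.*

*(a) For fixed finite $r$, $\ \sup_{g\in\mathcal G_r}\operatorname{err}(g)\le CN^{-1/\alpha}$.*

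*(b) For given $g_1,\dots,g_m\in\mathcal G$ and $\pi\in\Delta([m])$,*
$$\sup_{g\in\mathcal G}\operatorname{err}(g)\le CN^{-2/d},\qquad\sum_k\pi_k\operatorname{err}(g_k)\le CN^{-1/\alpha},\qquad\max_k\operatorname{err}(g_k)\le C\sqrt{\log2m}\,N^{-1/\alpha}.$$

The proof uses three published results.

**Partial coloring** (Lovett & Meka, 2012, Theorem 4, with its slack sent to zero). *Let $v_j\in\mathbb R^M$ and thresholds $c_j\ge0$ form a finite family with $\sum_je^{-c_j^2/16}\le M/16$. Then some $\chi\in[-1,1]^M$ has at least $M/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_j|\le c_j\|v_j\|_2$ for all $j$.*

**Low-crossing orders** (Chazelle & Welzl, 1989). *For $d\ge2$, any $M$ points in $\mathbb R^d$ can be ordered so that every closed half-space separates at most $C_dM^{1-1/d}$ consecutive pairs.* Repeated or degenerate points are allowed, because every subset cut off by a half-space is still cut off by one after a small perturbation.

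**Packing** (Haussler, 1995; Matoušek, 1999, Lemma 5.14). *Suppose a family of subsets of an $M$-element set has at most $C_1j^D$ traces on every $j$-element subset, for all $j\ge1$. For $0<\delta\le M$, it has a subfamily of size $O_{C_1,D}((M/\delta)^D)$ that approximates every member to within symmetric difference $\delta$.* For $\delta<1$, take the whole family.

*Proof of Lemma B.1.*

**Reduction to one thinning step.** We follow the iterative scheme of Matoušek (1996), with unequal weights as in Siegel (2023). Modulo constants, $\mathcal G$ is totally bounded in the uniform norm. Apply the Richter–Tchakaloff theorem to the $\gamma_l$ and a finite $N^{-1/\alpha}$-net of $\mathcal G$. Since $1/\alpha\ge2/d$, we may then assume that $\Phi$ has finite support.

Suppose it has $M'>N$ atoms. Let $f_1,\dots,f_M$ be the $M=\lceil M'/2\rceil$ lightest, so that their weights satisfy $0<w_i\le1/M$. Put $x_i=x(f_i)$, $h=M^{-1/d}$ and $\gamma_0=1$. Note that
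$$M^{-1/\alpha}=M^{-1/2}h^{3/2}.$$
We will find $\nu\in\mathbb R^M$ such that:

1. $|\nu_i|\le w_i$ for all $i$, and $\nu_i=-w_i$ for at least $cM$ indices;
2. $\sum_i\nu_i\gamma_l(f_i)=0$ for $0\le l\le L$;
3. the errors $|\sum_i\nu_ig(x_i)|$ satisfy (a), respectively (b), with $M$ in place of $N$.

Adding $\nu$ to the weights gives a probability measure with a constant fraction fewer atoms. Repeat until at most $N$ remain. The errors sum geometrically, and the last step has $M\ge N/2$. It therefore suffices to construct $\nu$.

**Case (a): local perturbations.** Put the $x_i$ in a low-crossing order. Each half-space separates at most $\ell:=\lceil C_dMh\rceil$ consecutive pairs. Integrating this bound over axis-parallel half-spaces shows that the path has total length at most $2d\ell$.

Cut the order into $\lfloor M/(d+2)\rfloor$ disjoint blocks of $d+2$ consecutive indices. At least half of them have diameter at most $Ch$. Let $I$ be the set of these blocks. Then $|I|\ge cM$, and for large $C_0$ we have $\ell\le|I|$ and $L+1\le|I|/32$.

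Each block $\beta\in I$ carries a nonzero affine dependence $(v_i)_{i\in\beta}$, so that $\sum v_i=0$ and $\sum v_ix_i=0$. Scale it so that $|v_i|\le w_i$ throughout and $v_i=-w_i$ for some $i$. Define
$$a_\beta(g):=\frac{M}{C_2h}\sum_{i\in\beta}v_ig(x_i).$$
Because $g$ is 1-Lipschitz, a suitable constant $C_2$ gives $|a_\beta(g)|\le1$.

For a closed half-space $H$, possibly empty or all of $\mathbb R^d$, let $J(H)\subseteq I$ be the set of blocks that it splits. Thus $|J(H)|\le\ell$. Let $\mathcal A\subseteq\mathbb R^I$ consist of all vectors obtained from some $a(g)$, $g\in\mathcal G_r$, by zeroing the coordinates outside a set of the form
$$J(H_0)\setminus\big(J(H_1)\cup\dots\cup J(H_{r^2})\big).$$

The comparisons between the affine pieces of $g$ define at most $r^2$ half-spaces. If none of them splits $\beta$, then one piece is maximal throughout $\beta$, and $a_\beta(g)=0$. Assigning each remaining block to the first half-space that splits it expresses $a(g)$ as a sum of at most $r^2$ members of $\mathcal A$.

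**Case (a): a covering bound.** We claim that, for a constant $D$ and every $\eta\in(0,1]$,
$$\mathcal A\text{ is covered by }CM\eta^{-D}\text{ Euclidean balls of radius }3\eta\sqrt\ell.\tag{B.2}$$
The first power of $M$ here is what avoids a logarithmic loss.

The sets $J(H)$ have $O(j^d)$ traces on any $j$ blocks. By packing, there are at most $C(M/(\eta^2\ell))^d\le CM\eta^{-2d}$ of them that approximate all the others to within $\eta^2\ell$ blocks. Hence each member of $\mathcal A$ has norm at most $\eta\sqrt\ell$ outside one of these sets.

Fix one such nonempty set $J$, and put $u=\lceil\eta^{-2}\rceil$. Encode $a\in\mathcal A$ by the set
$$\{(\beta,\tau):a_\beta\ge\tau\}\subseteq J\times\{-1,-1+1/u,\dots,1\}.$$
Its trace on $j$ pairs $(\beta,\tau)$ is determined by the signs of $O(j)$ affine functions of the boundedly many coefficients describing $g,H_0,\dots,H_{r^2}$. These functions compare the pieces of $g$ at the points of $\beta$, test those points for membership in the half-spaces, and compare $\tau$ with the value of $a_\beta(g)$ under each assignment of pieces to points. There are consequently $O(j^{D'})$ traces, for a constant $D'$.

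Packing with $\delta=|J|$ gives $O(u^{D'})$ representatives. The encodings of $a$ and $a'$ differ in at least $u|a_\beta-a'_\beta|-1$ pairs over block $\beta$. So each $a$ has a representative $a'$ with
$$\sum_{\beta\in J}(a_\beta-a'_\beta)^2\le2\sum_{\beta\in J}|a_\beta-a'_\beta|\le\frac{4|J|}{u}\le4\eta^2\ell .$$
Taking as centers the origin and the representatives restricted to $J$ proves (B.2).

**Case (a): coloring.** We chain as in Matoušek (1995). Let $\mathcal N_j$ be the centers in (B.2) for $\eta=2^{-j}$, discarding balls that miss $\mathcal A$. Use the levels $0\le j\le j^*$, where $3\cdot2^{-j^*}\sqrt M\le1$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, with $\mathcal N_{-1}=\{0\}$. Level $j$ has at most $CM2^{Dj}$ links, each of length at most $9\cdot2^{-j}\sqrt\ell$.

Give the level-$j$ links threshold $C_3(j+1)$. For large $C_3$, all links together contribute at most $|I|/32$ to the partial coloring condition. Give threshold zero to the $L+1$ vectors $\big(\sum_{i\in\beta}v_i\gamma_l(f_i)\big)_{\beta\in I}$. The resulting $\chi\in[-1,1]^I$ satisfies, for every $a\in\mathcal A$,
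$$|\chi\cdot a|\le\sqrt\ell+\sum_j9C_3(j+1)2^{-j}\sqrt\ell\le C\sqrt\ell .$$

Negating $\chi$ if necessary, at least $|I|/4$ of its coordinates equal $1$. Set $\nu_i=\chi_\beta v_i$ for $i\in\beta\in I$, and $\nu_i=0$ otherwise. Conditions 1 and 2 hold, and the error on $\mathcal G_r$ is at most $C(h/M)\sqrt\ell\le CM^{-1/\alpha}$.

**Case (b): one random partition for all convex functions.** Let $\mathcal P$ be the compact convex set of families $p=(p_i)_{i\in[M]}$ such that $|p_i|\le1$ and $(p_i-p_j)\cdot(x_i-x_j)\ge0$ for all $i,j$. For a partition $\mathcal S$ of $[M]$, put
$$B(\mathcal S,p):=\sum_{S\in\mathcal S}\ \sum_{i,j\in S}(p_i-p_j)\cdot(x_i-x_j).$$
Let $k_0=256(d+1)$. Call a partition *fine* if it has at most $2M/k_0$ parts, each containing at most $k_0$ indices and having $x$-diameter at most $8\sqrt d\,k_0^{1/d}h$.

Given $p\in\mathcal P$, we group indices by the location of $x_i+p_i$. This is Minty's (1962) parametrization, and it parallels Dudley's (1974) approximation of convex bodies. Divide $[-2,2]^d$ into $\lfloor(M/k_0)^{1/d}\rfloor^d$ equal cubes. Split the indices in each cube into parts of size $k_0$ and at most one smaller part. Within a part,
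$$|x_i-x_j|^2+2(p_i-p_j)\cdot(x_i-x_j)\le|x_i+p_i-x_j-p_j|^2\le64d\,k_0^{2/d}h^2 .$$
Both terms on the left are nonnegative, so this partition is fine and has $B(\mathcal S,p)\le CMh^2$.

Since $B$ is linear in $p$, the minimax theorem gives a single random fine partition with
$$\mathbb E\,B(\mathcal S,p)\le CMh^2\quad\text{for all }p\in\mathcal P.\tag{B.3}$$

Let $\Pi_{\mathcal S}$ be the orthogonal projection of $\mathbb R^M$ onto the vectors that have the form $(w_i\,a_S(x_i))_{i\in S}$ on each part $S$, with $a_S$ affine. Its rank is at most $2(d+1)M/k_0=M/128$. Put $\Pi:=\mathbb E\,\Pi_{\mathcal S}$.

For $g\in\mathcal G$, put $\hat g=(w_ig(x_i))_i$, and let $p_i$ be the slope of a maximizing piece at $x_i$. Then $p\in\mathcal P$. For $i,j$ in the same part,
$$0\le g(x_i)-g(x_j)-p_j\cdot(x_i-x_j)\le(p_i-p_j)\cdot(x_i-x_j)\le Ch .$$
On each part, compare the projection of $\hat g$ with the weighted tangent function at one of its points. This gives
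$$\|(I-\Pi_{\mathcal S})\hat g\|_1\le\frac{\sqrt{k_0}}{M}B(\mathcal S,p),\qquad\|(I-\Pi_{\mathcal S})\hat g\|_2^2\le\frac{Ch}{M^2}B(\mathcal S,p),$$
where $I$ now denotes the identity. By (B.3) and Jensen's inequality, $y_g:=(I-\Pi)\hat g$ satisfies
$$\|y_g\|_1\le CM^{-2/d},\qquad\|y_g\|_2\le CM^{-1/\alpha}.\tag{B.4}$$

**Case (b): coloring.** The matrix $\Pi$ is positive semidefinite with trace at most $M/128$. Its eigenvectors with eigenvalue above $1/2$ therefore span a space $E$ of dimension at most $M/64$. Let $G$ be the inverse of $I-\Pi$ on $E^\perp$, extended by zero on $E$. Then $G$ is symmetric, has operator norm at most $2$, and satisfies
$$\chi\cdot\hat g=(G\chi)\cdot y_g=\chi\cdot Gy_g\qquad\text{for }\chi\perp E.\tag{B.5}$$

Put $\Sigma:=\sum_k\pi_k(Gy_{g_k})(Gy_{g_k})^\top$. Apply partial coloring to four families:

| Vectors | Threshold |
|---|---|
| a basis of $E$ | $0$ |
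| $(w_i\gamma_l(f_i))_i$ for $0\le l\le L$ | $0$ |
| the rows of $G$ and an orthonormal eigenbasis of $\Sigma$ | $10$ |
| $Gy_{g_k}$ for $k\in[m]$ | $4\sqrt{\log2m}$ |

For large $C_0$, each family contributes at most $M/64$ to the condition. The resulting $\chi$ satisfies
$$\chi\perp E,\qquad \|G\chi\|_\infty\le20,\qquad\chi^\top\Sigma\chi\le100\operatorname{tr}\Sigma .$$
By (B.4) and (B.5), $|\chi\cdot\hat g|\le CM^{-2/d}$ for every $g\in\mathcal G$, and $\sum_k\pi_k(\chi\cdot\hat g_k)^2\le CM^{-2/\alpha}$. The last family gives $|\chi\cdot\hat g_k|\le C\sqrt{\log2m}\,M^{-1/\alpha}$. With Cauchy–Schwarz, these are the three bounds in (b).

Choose the sign of $\chi$ so that at least $M/4$ coordinates equal $-1$, and set $\nu_i=w_i\chi_i$. ∎

*Proof of the upper bounds in Theorems 3.1 and 3.2.* The bound $Cm$ is (A.1). For $\varepsilon>0$, start from a zero-regret outcome, keep its response rule, and replace the distributions $\Phi_s(t)$ one at a time using Lemma B.1.

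As side constraints, use $f\mapsto f(n)$ and the functions from Lemma A.1(ii) for the current contract. The trajectory and payment are then preserved. In case (b), take $\pi_k=\mu_k$ and $g_k=g_{k,s,t}$, computed from the original contract.

By (B.1) and Lemma A.1(i), the final outcome has $R_k\le2\sum_{s,t}\operatorname{err}(g_{k,s,t})$. For finite $r$, case (a) gives $R^{\max}\le CN^{-1/\alpha}$. For arbitrary action sets, case (b) gives
$$R^{\rm mean}\le CN^{-1/\alpha},\qquad R^{\max}\le C\min\big\{N^{-2/d},\ \sqrt{\log2m}\,N^{-1/\alpha}\big\}.$$
Choosing $N$ to make the relevant bound at most $\varepsilon$ proves each claim. ∎

## C Tightness of the support bounds

We first build an instance that forces prescribed integrals. We then find integrals that no small lottery can reproduce.

**Lemma C.1.** *Let $n\ge3$, $r\ge2$ and $\rho\in\Delta([0,1]^d)$. Let $g_1,\dots,g_J\in\mathcal G_r$ have positive weights $\pi_j$ summing to one, where $J$ may be countably infinite. There are an undiscounted two-date instance, with $2J+2$ types and at most $r$ actions per type and state, and an implementable target with the following property.*

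*For any outcome whose date-2 masses are within $\delta$ of the target, let $\rho'$ be the law of $x(f)$ under $\Phi_1(2)$, and put $e_j=\int g_j\,d(\rho'-\rho)$. Then*
$$\sum_j\pi_j|e_j|\le4n^2(R^{\rm mean}+6\delta).$$
*If $\delta=0$, then also $\sup_j|e_j|\le4n^2R^{\max}$.*

*Proof.* Put $g_0=0$, $\pi_0=1$ and $\kappa=1/n^2$. For each $j\ge0$, create types $(j,+)$ and $(j,-)$, each of mass $\pi_j/4$. Everyone starts in state 3, where the actions are:

| Type | Enter | Decline |
|---|---|---|
| $(j,+)$ | payoff $-4$, move to 1 | payoff $0$, move to 2 |
| $(j,-)$ | payoff $-2$, move to 1 | payoff $0$, stay in 3 |

Let $\bar x=\frac1n\int\sum_ix_i\,d\rho$. In state 1, both types have one action for each affine piece $\theta+p\cdot x$ of $g_j$, with
$$b=4-\bar x+\kappa\Big(\theta-\int g_j\,d\rho\Big),\qquad P=\tfrac1n\mathbf 1+\kappa\Big(p_1,\dots,p_d,-\sum_ip_i\Big).$$
This $P$ is a probability vector because $\kappa\sqrt d\le1/n$. Every other state has a single action, which stays in place and has payoff zero.

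Fix a contract. At date 2, the value of state 1 for type $(j,\pm)$ is $4+\ell+\kappa e_j$, where
$$\ell:=\tfrac1n\int\textstyle\sum_sf(s)\,d\Phi_1(2)-\bar x\in[-1,1].$$
The value of state 2 is $\psi_2:=\int f(2)\,d\Phi_2(2)\ge0$. For a minus type, entering is strictly worse than declining at date 2, so the value of state 3 is $\psi_3:=\int f(3)\,d\Phi_3(2)\le1$.

For a date-1 offer $f$, put $y_j(f):=\ell+f(1)+\kappa e_j$, so that $|y_j|\le3$. The advantage of entering over declining is
$$y_j-f(2)-\psi_2\le y_j\ \text{ for }(j,+),\qquad y_j+2-f(3)-\psi_3\ge y_j\ \text{ for }(j,-).\tag{C.1}$$

To define the target, offer $(x,0)$ with $x\sim\rho$ in state 1 at date 2. Everywhere else, offer payment 1 for reaching state 3 and nothing otherwise. All advantages in (C.1) are then zero. Let plus types enter and minus types decline, and complete the response rule with Borel best responses. The target is the resulting trajectory. At date 2 it has mass $1/2$ in each of states 1 and 3.

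Now take any outcome as in the statement. Let $\beta_{j,\pm}$ be the probability that type $(j,\pm)$ takes the other action at date 1. The masses of states 2 and 3 at date 2 show that the deviating plus agents and the deviating minus agents each have mass at most $\delta$.

By (C.1), a plus agent who enters loses at least $(-y_j)_+$ relative to optimal play, and a minus agent who declines loses at least $(y_j)_+$. Both draw their offer from $\Phi_3(1)$. Averaging over that draw gives
$$\mathbb E|y_j|\le z_j:=R_{j,+}+R_{j,-}+3\beta_{j,+}+3\beta_{j,-}.$$
Since $y_j-y_0=\kappa e_j$, we obtain $\kappa|e_j|\le z_j+z_0$. Hence
$$\kappa\sum_{j\ge1}\pi_j|e_j|\le\sum_{j\ge0}\pi_jz_j\le4(R^{\rm mean}+6\delta).$$
If $\delta=0$, every $\beta_{j,\pm}$ vanishes, and $\kappa|e_j|\le4R^{\max}$. ∎

A *hinge* is a function $(u\cdot x-\tau)_+$ with $|u|=1$. Every hinge belongs to $\mathcal G_2$.

**Lemma C.2.** *Let $d\ge2$, let $K\ge2$ be even, and put $M=K^d$. There are $\rho\in\Delta([0,1]^d)$ and at most $CM$ hinges $g_j$, with positive weights $\pi_j$ summing to one, such that every $\rho'\in\Delta(Q)$ with at most $M/4$ atoms satisfies*
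$$\mathcal E:=\sum_j\pi_j\Big|\int g_j\,d(\rho'-\rho)\Big|\ge cK^{-(d+3)/2}.$$

*Proof.* One family of hinges will separate $\rho$ from all sparse measures on a grid, and a second will force $\rho'$ close to that grid. Work in the coordinates $y=Kx$. Put $X=\{1,\dots,K\}^d$, $q=M/2$ and $\sigma=K^{(d-1)/2}$.

**Choosing the tests.** Let $\phi(s)=(1/d-|s|)_+$. Draw $u$ uniformly from the unit sphere and, independently, $\tau$ uniformly from $[-2dK,2dK]$. Let $z=(\phi(u\cdot y-\tau))_{y\in X}$.

Some coordinate of $u$ has absolute value at least $d^{-1/2}$, and each grid line in that direction contains $O(1)$ nonzero entries of $z$. Thus $\|z\|_2\le C\sigma$ always.

For a lower bound, we use the Fourier method of discrepancy theory (Beck & Chen, 1987). For $v\in\mathbb R^X$, put $\hat v(\xi)=\sum_yv_ye^{-i\xi\cdot y}$. The transform $\hat\phi(\omega)=4\sin^2(\omega/2d)/\omega^2$ is at least $c$ for $|\omega|\le\pi\sqrt d$. The range of $\tau$ contains the support of $\tau\mapsto z\cdot v$. Plancherel's theorem, polar coordinates, and Parseval's identity on $[-\pi,\pi]^d$ therefore give
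$$\mathbb E(z\cdot v)^2=\frac{1}{8\pi dK}\,\mathbb E_u\!\int\hat\phi(\omega)^2|\hat v(\omega u)|^2d\omega\ \ge\ \frac cK\int_{|\xi|\le\pi\sqrt d}\frac{|\hat v(\xi)|^2}{|\xi|^{d-1}}\,d\xi\ \ge\ \frac cK\|v\|_2^2 .$$

If $E\subseteq\mathbb R^X$ is a subspace of dimension at most $q$, summing over an orthonormal basis of $E^\perp$ yields $\mathbb E\operatorname{dist}(z,E)^2\ge c\sigma^2$. Since $\|z\|_2\le C\sigma$, there is $c_1>0$ with
$$\Pr[\operatorname{dist}(z,E)\ge c_1\sigma]\ge c_1 .$$

Draw $(u_i,\tau_i)$ for $i=1,\dots,q$ successively, each conditioned on this event with $E$ the span of the previous vectors. The matrix $Z$ with rows $z_1,\dots,z_q$ satisfies
$$\sqrt{\det ZZ^\top}\ge(c_1\sigma)^q.\tag{C.2}$$

For an integer point $y\in[-K,K]^d$, let $I_y$ count the indices with $|u_i\cdot y-\tau_i|\le d$. Given the past, each index is counted with probability at most $1/(2c_1K)$. Hence $\mathbb E\,e^{I_y}\le e^{C\sigma^2}$. Summing over $y$, some realization has
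$$\max_yI_y\le C\sigma^2+d\log(2K+1)\le C'\sigma^2,$$
where the last step uses $d\ge2$.

Fix this realization and put $\Theta(y)=(\phi(u_i\cdot y-\tau_i))_{i\le q}$. Since $\sqrt d/2+1/d\le d$, every point of $[-K,K]^d$ lies in the supports of at most $C\sigma^2$ coordinates of $\Theta$. Each coordinate is 1-Lipschitz, so integration along segments gives
$$\|\Theta(y)-\Theta(y')\|_1\le C\sigma^2|y-y'|\qquad\text{on }[-K,K]^d.\tag{C.3}$$

**Choosing $\rho$.** Call $v\in\mathbb R^X$ *sparse* if it has at most $M/4$ nonzero entries. For $\xi$ uniform in $[-\frac12,\frac12]^X$, we have $\mathbb E\|Z\xi\|_1\le\sum_i\|z_i\|_2\le Cq\sigma$. With $R:=2Cq\sigma$, the subset $S$ of this cube on which $\|Z\xi\|_1\le R$ has volume at least $1/2$.

Project $S$ onto the row space of $Z$. Each fiber lies in a ball of dimension $M-q=q$ and radius $\sqrt M$, whose volume is at most $(4\pi e)^{q/2}$. Fubini's theorem and (C.2) give
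$$\operatorname{vol}_q(ZS)\ge(c_2\sigma)^q.\tag{C.4}$$

The vectors $Z(v-\mathbf 1)$ with $v$ sparse lie in at most $2^M$ affine subspaces, each of dimension at most $q/2$. Let $0<\eta<1$. The part of one such subspace with $\ell_1$-norm at most $2R$ has an $\eta R$-net in $\ell_1$ of size at most $(9/\eta)^{q/2}$. An $\ell_1$-ball of radius $2\eta R$ in $\mathbb R^q$ has volume $(4\eta R)^q/q!\le(C\eta\sigma)^q$. The points of $ZS$ within $\ell_1$-distance $\eta R$ of these subspaces thus have volume at most
$$2^M(9/\eta)^{q/2}(C\eta\sigma)^q=(12C\sqrt\eta\,\sigma)^q .$$

For a small constant $\eta$, this is less than (C.4). So some $\xi\in S$ has $\|Z(\mathbf 1+\xi-v)\|_1\ge\eta R$ for every sparse $v$. Normalize the positive vector $\mathbf 1+\xi$, whose sum is at most $3q$, to a probability vector $\rho$ on $X$. Sparsity is invariant under scaling, so
$$\|Z(\rho-v)\|_1\ge c\sigma\qquad\text{for every sparse }v.\tag{C.5}$$

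**Passing to arbitrary atoms.** Since $\phi(s)=(s+1/d)_+-2s_++(s-1/d)_+$, the coordinates of $\Theta$ are combinations of $3q$ hinges. These form the first family.

The function $\zeta(s)=\operatorname{dist}(s,\{1,\dots,K\})$ is a combination of $(1-s)_+$ and $(s-j/2)_+$ for $2\le j\le2K$, with coefficients of absolute value at most 2. These hinges, applied to each coordinate, form the second family, of size $2dK$.

Give each family total weight $1/2$, spread uniformly. A hinge in $y$ is $K$ times a hinge in $x$. Because $\zeta$ vanishes on the coordinates of grid points, the definition of $\mathcal E$ gives
$$\Big\|\int\Theta\,d\rho'-Z\rho\Big\|_1\le CMK\mathcal E,\qquad\int\sum_{l=1}^d\zeta(y_l)\,d\rho'\le CK^2\mathcal E .$$

Move every atom of $\rho'$ to a nearest point of $X$, obtaining a sparse vector $v$. The second inequality and (C.3) show that $\|Zv-\int\Theta\,d\rho'\|_1\le C\sigma^2K^2\mathcal E=CMK\mathcal E$. Together with the first inequality and (C.5), this yields $c\sigma\le CMK\mathcal E$. Finally, $\sigma/(MK)=K^{-(d+3)/2}$. ∎

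*Proof of the lower bound in Theorem 3.1.* Put $H=\min\{m,\varepsilon^{-\alpha}\}$. Let $K$ be the largest positive even integer with $K^d\le c_0H$, where $c_0$ is a small constant. If there is none, then $H$ is bounded, and the trivial lower bound of one offer suffices.

Otherwise, apply Lemma C.1 to the measure and hinges of Lemma C.2. For small $c_0$, the instance has at most $m$ types, and the lower bound in Lemma C.2 strictly exceeds $28n^2\varepsilon$. An outcome with $R^{\rm mean}\le\varepsilon$ and $\delta\le\varepsilon$ has $\mathcal E\le28n^2\varepsilon$. Its distribution $\Phi_1(2)$ must therefore have more than $K^d/4\ge cH$ support points. Since $R^{\rm mean}\le R^{\max}$, this bounds all three quantities in the theorem. ∎

*Proof of the lower bound in Theorem 3.2.* Let $\rho$ be Lebesgue measure on $[0,1]^d$. Every member of $\mathcal G$ is a uniform limit of members with finitely many pieces. Choose a finite $\varepsilon$-net of $\mathcal G$, modulo constants, consisting of such functions. Apply Lemma C.1 to this net.

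Any outcome with the target trajectory and $R^{\max}\le\varepsilon$ then satisfies
$$\Big|\int g\,d(\rho'-\rho)\Big|\le(4n^2+2)\varepsilon\qquad\text{for all }g\in\mathcal G.$$
Suppose $\rho'$ is supported on $x_1,\dots,x_N$. Both
$$g(x)=\frac{|x|^2}{2\sqrt d}\qquad\text{and}\qquad\tilde g(x)=\max_i\frac{2x_i\cdot x-|x_i|^2}{2\sqrt d}$$
belong to $\mathcal G$. Their difference is $\min_i|x-x_i|^2/(2\sqrt d)$, whose $\rho'$-integral is zero. Its $\rho$-integral is at least $cN^{-2/d}$, because $N$ balls of radius $c'N^{-1/d}$ cover at most half of the cube. Hence $N\ge c\,\varepsilon^{-d/2}$. ∎

## D Necessity of infinite support

This appendix proves Proposition 3.3.

*Proof of (i).* All types have the following actions, each listed as (payoff, next state).

| State | Actions |
|---|---|
| 1 | enter $(-5/4,\ 3)$; decline $(0,\ 4)$ |
| 2 | enter $(3/4,\ 3)$; decline $(0,\ 5)$ |
| 3 | $(1/4,\ 4)$; $(1/4,\ 6)$ |
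| 4 | $(0,\ 4)$ |
| 5 | $(-1,\ 5)$ |
| 6 | $(-2,\ 6)$ |

Half of each type starts in state 1 and half in state 2. Under any contract, the date-3 values $\psi_4,\psi_6$ of states 4 and 6 do not depend on type. For discount factor $\lambda$, the date-2 value of state 3 is
$$G(\lambda)=\tfrac14+\int\max\{f(4)+\lambda\psi_4,\ f(6)+\lambda\psi_6\}\,d\Phi_3(2).\tag{D.1}$$

Consider the following contract. In state 1, pay 1 for reaching state 3. In states 2 and 5, pay 1 for reaching state 5. In state 6, pay 1 for staying. In state 3, pay a random amount $Y\in[1/2,1]$ for reaching state 6, where $\Pr[Y>y]=1/(4y^2)$ for $1/2\le y<1$. All other payments are zero. Then $\psi_4=0$, $\psi_6=-1$, and
$$G(\lambda)=\tfrac14+\mathbb E(Y-\lambda)_+=\frac1{4\lambda}.$$
States 4 and 5 have value zero, so every agent is indifferent at date 1. Let agents in state 1 enter and agents in state 2 decline, and use best responses elsewhere. Take the resulting trajectory as the target.

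At date 2, this target has no mass in state 4 and mass $1/2$ in state 5. In any implementation, every type must therefore enter from state 1 and decline from state 2. Under any contract, the date-2 value of state 4 is nonnegative and that of state 5 is nonpositive. Optimality of the two choices requires
$$-\tfrac54+1+\lambda G(\lambda)\ge0\qquad\text{and}\qquad\tfrac34+\lambda G(\lambda)\le1 .$$
Thus $G(\lambda_k)=1/(4\lambda_k)$ for every type $k$.

If $\Phi_3(2)$ is supported on $N$ offers, then (D.1) is piecewise affine in $\lambda$ with at most $N+1$ pieces. Each piece meets the strictly convex function $1/(4\lambda)$ at most twice. So there are at most $2N+2$ types, which proves (i).

If types were observable, the value $1/(4\lambda)$ could instead be delivered by choosing $Y=1$ with probability $1/(4\lambda)$ and $Y=0$ otherwise. This justifies the comparison made in Section 3. ∎

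*Proof of (ii).* Apply Lemma C.1, with weights $\pi_j=2^{-j}$, to hinges whose parameters $(u_j,\tau_j)$ are dense in the product of the unit sphere and $\mathbb R$. In every implementation, $\rho'$ and $\rho$ have the same integrals against these hinges. By continuity, they agree on all hinges.

The right derivative of $\tau\mapsto\int(u\cdot x-\tau)_+\,d\rho$ is $-\rho\{u\cdot x>\tau\}$. All one-dimensional projections of $\rho'$ and $\rho$ therefore coincide, and the Cramér–Wold theorem gives $\rho'=\rho$. ∎
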